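\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\E}{\mathrm{E}}
\newcommand{\re}{\mathop{\mathrm{Re}}}
\newcommand{\Res}{\mathrm{Res}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\B}{\mathcal{B}}

\begin{document}

\title{\bf Optimal Online Learning for Quaternion ARMA Model\\ without an Invertibility Margin}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study online prediction of bounded signals with the quaternion ARMA$(p,q)$ model. The known regret bound is of order $\log^2T$, and it diverges as the moving average coefficients approach the boundary of the region $\sum_i|\beta_i|<1$. We give two deterministic polynomial-time algorithms with regret $O((p+q)\log T)$ uniformly on the closure of this region, unit roots included. The first handles arbitrary sequences under strongly convex losses. The second handles exp-concave losses under martingale difference noise. A matching lower bound shows that the rate is optimal up to a constant factor. The same algorithms have regret $\mathrm{poly}(p,q)\log T$ for every model with no moving average zero in the open unit disc. On that larger class, a factor $q^2$ is unavoidable.
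\end{abstract}

\section{Introduction}

Quaternion ARMA (qARMA) models describe three- and four-dimensional time series with few parameters. Pu and Li \cite{pu} learn them online by fitting a long autoregression, as was done for real signals in \cite{anava,liu}. For exp-concave losses and $\sum_i|\beta_i|<1$, their Theorem 2 bounds the regret by
\[
O\big((GD+1/\lambda)(p+m)\log T\big),\qquad m\approx \log T/\log(1/\lambda_{\max}).
\]
Here $G$ and $D$ bound the gradients and the decision set, and $\lambda_{\max}\to1$ as $\sum_i|\beta_i|\to1$. The bound is thus of order $\log^2T$, and it is vacuous when the margin $1-\lambda_{\max}$ is of order $1/T$.

Related guarantees also restrict the memory of the predictor or the noise. Recursive identification gives a single logarithm asymptotically, for a fixed strictly invertible model and the squared loss \cite{laiwei,laiying}. The polylogarithmic bounds against Kalman and Luenberger predictors in \cite{tsiamis,ghai,qian,pai} allow growing signals, but they depend on the stability margin of the predictor. The method of \cite{slip} avoids this dependence when the predictor has real poles. The recent bounds of \cite{marsden,ranmilo}, of order $\log^2T$ and $\log^3T$, allow complex poles but concern noiseless input--output systems. Aggregation over a grid of models needs no margin, but takes time exponential in the order.

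In this paper, we remove both the margin and the extra logarithm in polynomial time. We prove regret $O((p+q)\log T)$ under a phase condition that holds whenever $\sum_i|\beta_i|\le1$, and we show that this rate is optimal. With arbitrary moving average zeros on or outside the unit circle, we prove regret $O(q^3(p+q^5)\log T)$. To our knowledge, both upper bounds are new for polynomial-time algorithms even in the real domain.

Our algorithms use defensive forecasting \cite{vts,vovk07}, in which a prediction is chosen so that no test in a given collection can profit from it; see \cite{farina} for a recent vector-valued treatment. Each test is a Vovk--Azoury--Warmuth regression \cite{vovk01,azoury}. Its regressors include filtered versions of our own predictions, an idea from extended least squares \cite{laiwei}. A similar phase condition was used for gradient descent in \cite{hardt}. The new ingredients are an exact decomposition of the prediction error into parts that the tests can represent (Lemmas 2 and 4), and a bound under which many tests pay for their common parameters only once (Lemma 6).

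\section{Preliminaries}

\subsection{Notations}

We identify $x'+jx''\in\mathbf H$ with $(x',x'')\in\mathbf C^2$, with complex scalars acting on the right. Left multiplication by $a\in\mathbf H$ is then a complex $2\times2$ matrix of operator norm $|a|$, again written $a$. We write $\ip{\cdot}{\cdot}$ for the real inner product and $\B$ for the closed unit ball of $\mathbf H$. The letter $C$ denotes an absolute constant that may change from line to line. Throughout,
\[
q\ge1,\qquad d=p+q,\qquad T\ge d+4,\qquad n=2q+8,\qquad r=1-1/n .
\]

\subsection{Causal Filters}

A signal $(u_1,\dots,u_T)$ is identified with $\sum_tu_tz^{t-1}$ modulo $z^T$. We put $\|u\|_t^2=\sum_{k\le t}|u_k|^2$, $\|u\|=\|u\|_T$ and $\ip gu=\sum_{t\le T}\ip{g_t}{u_t}$. A filter is a power series $F$, acting by multiplication. We write $\|F\|$ for the Euclidean norm of its first $T$ coefficients and $\|F\|_1$ for the sum of their operator norms, so that $\|Fu\|\le\|F\|_1\|u\|$. The supremum of $|F|$ on the unit circle is $\|F\|_\infty$.

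Let $F_i$ be scalar filters, analytic on the closed unit disc, with $\sum_i|F_i|^2\le A$ on the circle. Parseval's identity and the Cauchy--Schwarz inequality give, for every $t$,
\begin{equation}\label{frame}
\sum_i\|F_iu\|_t^2\le A\|u\|_t^2,\qquad \Big\|\sum_iF_iu^{(i)}\Big\|_t^2\le A\sum_i\|u^{(i)}\|_t^2 .
\end{equation}
We also use the identity
\begin{equation}\label{radial}
|1-\varrho\nu|^2=\varrho|1-\nu|^2+(1-\varrho)(1-\varrho|\nu|^2),\qquad 0\le\varrho\le1,\ \nu\in\mathbf C .
\end{equation}
Finally, if $M_0\succ0$ and $M_t=M_{t-1}+a_ta_t^\top$, then $a_t^\top M_t^{-1}a_t=1-\det M_{t-1}/\det M_t$. Hence, as in \cite{ons},
\begin{equation}\label{logdet}
\sum_{t\le T}a_t^\top M_t^{-1}a_t\le\log(\det M_T/\det M_0).
\end{equation}

\section{Online Learning for Quaternion ARMA}

The qARMA$(p,q)$ model with coefficients $\alpha_i,\beta_i\in\mathbf H$ is
\begin{equation}\label{model}
x_t=\sum_{i=1}^p\alpha_ix_{t-i}+\sum_{i=1}^q\beta_i\epsilon_{t-i}+\epsilon_t .
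\end{equation}
In round $t\ge1$ the learner outputs $\tilde x_t\in\B$, and then sees $x_t$ and the loss function $l_t(x_t,\cdot)$. It never sees the noise or the values before time 1. It knows a bound $c\ge1$ on the coefficients and a bound $L$ on the loss gradients.

We call a signal $m$ a \emph{qARMA predictor} with coefficients $(\alpha,\beta)$ if
\begin{equation}\label{pred}
m_t=\sum_{i=1}^p\alpha_ix_{t-i}+\sum_{i=1}^q\beta_i(x_{t-i}-m_{t-i})\qquad(d<t\le T).
\end{equation}
Its first $d$ values are arbitrary. Under \eqref{model}, $x-\epsilon$ is such a predictor. We regard $\alpha=\sum_i\alpha_iz^i$ and $\beta=\sum_i\beta_iz^i$ as matrix polynomials and put
\[
b(z)=\det(I+\beta(z)).
\]
This is a scalar polynomial of degree at most $2q$ with $b(0)=1$.

The error $u=\tilde x-m$ has long memory, whereas $bu$ is a short linear combination of known signals. We will split $1/b$ into pieces whose denominators come from a fixed list, and control each resulting piece of $u$ by one regression.

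\subsection{Defensive Forecasting for qARMA}

Let $\hat m_t\in\B$ be an auxiliary signal available before round $t$; it is zero unless stated otherwise. Let $s=(zx,\hat m,1)$ be the $\mathbf C^5$-valued signal made of the delayed data, the auxiliary signal and the unit impulse. Define a grid and a set of windows by
\[
\mathcal G=\{a\in(100T^3)^{-1}\mathbf Z[\ii]:|a|<1\},\qquad
\mathcal U=\{1\}\cup\Big\{\frac{1-r}{1-r\bar\omega z}:\omega^n=1\Big\}.
\]
Every window has $\|U\|_\infty\le1$. A \emph{test} consists of a window $U\in\mathcal U$, a scale $\Gamma\in\{(cT)^5,(cT)^{2q+3}\}$, integers $0\le k\le D$, and a denominator
\begin{equation}\label{Q}
Q=\big((1-az)(1-a'z)\big)^k,\qquad a,a'\in\mathcal G .
\end{equation}
Its parameters are the pairs $\theta=(V,Z)$, modulo $z^T$, of a scalar filter and a $2\times5$ matrix filter whose entries are polynomials of degree at most $D$ divided by $Q$. If $D\ge T$, every pair has this form. Hence there are only $O(T^{15})$ distinct tests. Put $\|\theta\|^2=\|V\|^2+\|Z\|^2$ and
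\[
y(\theta)=V\tilde x+\Gamma Zs,\qquad v(\theta)=Uy(\theta),\qquad
\mathcal E_t(\theta)=\|\theta\|^2+\|y(\theta)\|_t^2+\|v(\theta)\|_t^2 .
\]
In round $t$ the test has seen feedback $g_1,\dots,g_{t-1}\in\B$. For a candidate value $\tilde x_t=\xi$ it computes
\begin{equation}\label{vaw}
\theta_t=\arg\max_\theta\Big\{\sum_{j<t}\ip{g_j}{v_j(\theta)}-\mathcal E_t(\theta)\Big\}.
\end{equation}
Its \emph{bet} $\bar v_t(\xi)$ is the Euclidean projection of $v_t(\theta_t)$ onto $\frac12\B$. Algorithm 1 chooses a prediction at which the average bet gains almost nothing.

\begin{algorithm}[htb]
\caption{qARMA-DF$(p,q)$}
\textbf{Initialization:} give every test $i$ the weight $\mathcal W_i=1$.

\textbf{for} $t=1$ \textbf{to} $T$ \textbf{do}

\qquad averaging: $\mathbf v_t(\xi)=\sum_i\mathcal W_i\bar v_{i,t}(\xi)/\sum_i\mathcal W_i$;

\qquad prediction: find $\tilde x_t\in\B$, $\sigma\in[0,\frac12]$ with $\sigma(1-|\tilde x_t|)=0$ and $|\mathbf v_t(\tilde x_t)+\sigma\tilde x_t|\le1/T$;

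\qquad feedback: $g_t=\nabla l_t(x_t,\tilde x_t)/L$, the gradient being taken in the prediction;

\qquad correction: if $|\tilde x_t|=1$ and $\ip{g_t}{\tilde x_t}<0$, then $g_t\gets g_t-\ip{g_t}{\tilde x_t}\tilde x_t$;

\qquad weight update: $\mathcal W_i\gets\mathcal W_i\,(1+\ip{g_t}{\bar v_{i,t}(\tilde x_t)})$;

\textbf{end for}
\end{algorithm}

The correction is a known device for constrained problems \cite{cutkosky}. It keeps $|g_t|\le1$ and adds a nonnegative multiple of the outer normal, so
\begin{equation}\label{corr}
\ip{\nabla l_t(x_t,\tilde x_t)}{\tilde x_t-\xi}\le L\ip{g_t}{\tilde x_t-\xi}\qquad(\xi\in\B).
\end{equation}

\subsection{Defensive Newton Step for qARMA}

For exp-concave losses we use two copies of Algorithm 1. The first estimates the noise. The second has one extra bet, produced by Online Newton Step \cite{ons} with time-varying constraints as in \cite{luo}.

Let $\hat m_t$ be the prediction of the first copy and let $e_t=x_t-\hat m_t$. For $t>d$ and $\gamma\in\mathbf H^{d+1}=\mathbf R^{4(d+1)}$, put
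\[
X_t\gamma=\gamma_0\hat m_t+\sum_{i=1}^p\gamma_ix_{t-i}+\sum_{i=1}^q\gamma_{p+i}e_{t-i},\qquad
\psi_t(\gamma)=-\log\big(1+\eta\ip{g_t}{\tilde x_t-X_t\gamma}\big).
\]
Here $\tilde x_t$ and $g_t$ belong to the second copy, $\eta=\min\{\lambda L/8,1/22\}$, and $\lambda$ is the exp-concavity constant. Let $\mathcal K_t$ be the set of $\gamma$ for which the four real coordinates of $X_t\gamma$ lie in $[-5,5]$. Then $\eta|\xi-X_t\gamma|\le\frac12$ for $\gamma\in\mathcal K_t$ and $\xi\in\B$.

\begin{algorithm}[htb]
\caption{qARMA-DNS$(p,q)$}
\textbf{Initialization:} $M_d=c^{-2}I$, $\hat\gamma^{d+1}=0$; the extra bet has weight $\mathcal W_0=1$ and is zero for $t\le d$.

\textbf{for} $t=1$ \textbf{to} $T$ \textbf{do}

\qquad noise estimation: get $\hat m_t$ from a copy of Algorithm 1 run with the squared loss and $L=4$;

\qquad projection ($t>d$): $\gamma^t=\arg\min_{\gamma\in\mathcal K_t}(\gamma-\hat\gamma^t)^\top M_{t-1}(\gamma-\hat\gamma^t)$;

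\qquad extra bet ($t>d$): $\bar v_{0,t}(\xi)=\eta(\xi-X_t\gamma^t)$;

\qquad prediction: get $\tilde x_t$ from a second copy, run with $l_t$, the signal $\hat m$ and the extra bet;

\qquad descent ($t>d$): $\nabla_t=\nabla\psi_t(\gamma^t)$, \ $M_t=M_{t-1}+\nabla_t\nabla_t^\top$, \ $\hat\gamma^{t+1}=\gamma^t-4M_t^{-1}\nabla_t$;

\textbf{end for}
\end{algorithm}

\emph{Remark 1:} By Lemma 5 below, each algorithm uses $O(T^{24})$ arithmetic operations per round, whatever $p$ and $q$ are. (The projection has only eight linear constraints.) We have not optimized this exponent. For a fixed margin, the algorithms of \cite{pu} are much faster.

\section{Regret Bound Analysis}

Both algorithms are analyzed under the following assumptions.
\begin{enumerate}
\item[1.] The signal satisfies $|x_t|\le1$, and the coefficients satisfy $|\alpha_i|,|\beta_i|\le c$.
\item[2.] One of the following holds for all $|z|<1$:
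\[
\text{(P)}\quad b(z)\notin(-\infty,0],\qquad\qquad\text{(I)}\quad b(z)\ne0 .
\]
\item[3.] Each $l_t(x_t,\cdot)$ is differentiable on $\B$, with gradient of norm at most $L$.
\end{enumerate}
Algorithm 1 needs no model for the data, but it needs curvature in all directions:
\begin{enumerate}
\item[4.] Each $l_t(x_t,\cdot)$ is $H$-strongly convex on $\B$.
\end{enumerate}
For Algorithm 2, this is replaced by two assumptions:
\begin{enumerate}
\item[5.] Each $\exp(-\lambda l_t(x_t,\cdot))$ is concave on $\B$.
\item[6.] The data obey \eqref{model} for $t\ge1$. There is a filtration to which $(x_t,\epsilon_t)$ is adapted, such that the values before time 1 are $\mathcal F_0$-measurable and $\E[\epsilon_t\mid\mathcal F_{t-1}]=0$ for $t\ge1$.
\end{enumerate}
According to the case in Assumption 2, we put
\begin{equation}\label{K}
\begin{aligned}
\text{(P):}\quad &K=(p+q)\log(cT),&&\Gamma=(cT)^5;\\
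\text{(I):}\quad &K=q^3(p+q^5)\log(cT),&&\Gamma=(cT)^{2q+3}.
\end{aligned}
\end{equation}
The algorithms are not told which case holds.

\emph{Remark 2:} Assumption 2 of \cite{pu} amounts to $\sum_i|\beta_i|<1$, which implies (P) by Lemma 1. In \cite{pu}, boundedness and curvature are imposed on the loss as a function of the autoregressive coefficients. We have no such coefficients, so we impose them on the signal and the prediction. For signals and predictions in a ball of radius $X$, rescaling replaces $L$ by $LX$ and $H$ by $HX^2$. The product $LX$ takes the place of $GD$.

\subsection{Validity of the Filter Decomposition}

\begin{lemma}
(a) If $\sum_i|\beta_i|\le1$, then (P) holds.

(b) Under Assumptions 1 and 2, every qARMA predictor with $\|m\|\le3\sqrt T$ can be written as $m=b^{-1}Ns$. Here $N$ is a $2\times5$ matrix polynomial with $\deg N\le2d$ and $\|b^{-1}N\|\le C\Gamma$.
\end{lemma}

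\begin{proof}
(a) For $|z|<1$ the matrix $\beta(z)$ has norm less than 1. Both eigenvalues of $I+\beta(z)$ therefore have positive real part, and their product is not in $(-\infty,0]$.

(b) By \eqref{pred}, $P=(I+\beta)m-(\alpha+\beta)x$ has degree less than $d$, and $\|P\|\le CcT^{3/2}$. Take
\[
N=\mathrm{adj}(I+\beta)\,\big[(\alpha+\beta)/z,\ \ 0,\ \ P\big].
\]
Then $bm=Ns$ and $\|N\|\le Cc^2T^{5/2}$. In case (I), $1/b$ is a product of at most $2q$ series $1/(1-\mu z)$ with $|\mu|\le1$, so $\|b^{-1}\|_1\le T^{2q}$. In case (P), $b^{-1/2}$ has positive real part and equals 1 at the origin. Its coefficients have modulus at most 2 by Carath\'eodory's inequality, so $\|b^{-1}\|_1\le4T^2$.
\end{proof}

The next lemma reduces any denominator to the form \eqref{Q}. Plain partial fractions would be unbounded when poles cluster. We separate groups of poles by Cauchy integrals instead, a classical device in rational approximation.

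\begin{lemma}
Let $f(z)=\prod_{j=1}^\kappa(1-\mu_jz)$ with $\kappa\ge1$ and $|\mu_j|\le1-T^{-3}$. Then
\[
\frac1f=\sum_{i=1}^{2\kappa}\sum_{j\ge1}F_{ij},\qquad\|fF_{ij}\|_\infty\le C2^{-j},
\]
where $F_{ij}$ has a denominator \eqref{Q} with $k\le Cj\kappa^5$ and a numerator of degree at most $2k$.
\end{lemma}

\begin{proof}
We use the variable $w=1/z$ and the maps $\phi_a(w)=(w-a)/(1-\bar aw)$. Let $\Lambda$ be the set of distinct $\mu_j$. For $S\subseteq\Lambda$, let $f_S(w)=\prod_{j:\mu_j\in S}(w-\mu_j)$. Put $\delta=1/(216\kappa)$ and $\varepsilon=\delta/(4\kappa^2)$. Say that $w$ is \emph{near} $a$ if $|\phi_a(w)|\le1-\varepsilon$.

\emph{Step 1: clustering.} Fix a Euclidean minimum spanning tree of $\Lambda$. We split sets recursively, starting from $\Lambda$. Given $S$, choose $\mu_S\in S$ and let $\rho=\mathrm{diam}\,S$.

If $\rho\le(1-|\mu_S|)/2$, then $S$ is a leaf, and its center $a(S)$ is a point of $\mathcal G$ closest to $\mu_S$. Rounding a point $a_0$ with $|a_0|\le1-T^{-3}$ to $\mathcal G$ moves it by at most $(1-|a_0|)/100$. So $|\phi_{a(S)}|\le0.51/0.99$ on $S$, and all points of $S$ are near $a(S)$.

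Otherwise, split $S$ into two children by deleting a longest edge of its subtree. This edge has length at least $\rho/\kappa$, and so do the edges deleted at the ancestors of $S$. In a minimum spanning tree, two points are at least as far apart as the length of any edge on the path between them. Hence each child $S'$ is at distance at least $\rho/\kappa$ from $\Lambda\setminus S'$.

In this case let $a=a(S)$ be a point of $\mathcal G$ closest to $(1-\rho/2)\mu_S$. Then $\rho/3\le1-|a|\le3\rho$. For $\mu\in S$ we have $|\mu-a|\le2\rho$, and so $|1-\bar a\mu|\le8\rho$. For $\mu\in S'$ and $\mu'\in\Lambda\setminus S'$ at distance $h\ge\rho/\kappa$, it follows that
\begin{equation}\label{sep}
|\phi_a(\mu)-\phi_a(\mu')|=\frac{(1-|a|^2)h}{|1-\bar a\mu|\,|1-\bar a\mu'|}\ge\frac{h}{24(8\rho+h)}\ge\delta .
\end{equation}

\emph{Step 2: separating a child.} Keep $S'$ and $a$, and put $\nu_j=\phi_a(\mu_j)$. Write
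\[
\Pi(\omega)=\prod_{j=1}^\kappa\frac{\omega-(1-\varepsilon)\nu_j}{\omega-\nu_j}=1+\Pi_1(\omega)+\Pi_2(\omega),
\]
where $\Pi_1$ and $\Pi_2$ collect the principal parts at $\Lambda_1=\phi_a(S')$ and $\Lambda_2=\phi_a(\Lambda\setminus S')$. Let $\mathcal C_i$ be the boundary of the union of the discs of radius $\delta/4$ about $\Lambda_i$. Its length is at most $\pi\kappa\delta/2$. By \eqref{sep}, on it we have $|\Pi-1|\le(1+\kappa^{-2})^\kappa-1\le2/\kappa$. If $\mathrm{dist}(\omega,\Lambda_i)\ge\delta/2$, then
\[
|\Pi_i(\omega)|=\Big|\frac1{2\pi\ii}\oint_{\mathcal C_i}\frac{\Pi(\zeta)-1}{\omega-\zeta}\,d\zeta\Big|\le2 .
\]
Every $\omega$ meets this distance condition for some $i$. On the unit circle, \eqref{radial} gives $|1/\Pi|\le(1-\varepsilon)^{-\kappa/2}\le2$. Therefore $\Pi_1/\Pi=1-(1+\Pi_2)/\Pi$ has modulus at most 7 there.

Let $R_{S'}=(\Pi_1/\Pi)\circ\phi_a$ and $Y_{S'}(w)=\prod_j\big(w-\phi_a^{-1}((1-\varepsilon)\nu_j)\big)$. Then $\|R_{S'}\|_\infty\le7$, $R_{S'}$ is finite at $\infty$, and the zeros of $Y_{S'}$ are near $a$. Clearing denominators shows that
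\begin{equation}\label{div}
Y_{S'}R_{S'}/f_{\Lambda\setminus S'}\quad\text{and}\quad Y_{S'}(1-R_{S'})/f_{S'}\quad\text{are polynomials.}
\end{equation}
For the root we put $R_\Lambda=Y_\Lambda=1$, which also satisfies \eqref{div}.

\emph{Step 3: a partition of unity.} For a leaf $S$, put $W=R_S$ and $Y=Y_Sf_S$. For a set $S$ with children $S'$ and $S''$, put $W=R_S-R_{S'}-R_{S''}$ and $Y=Y_SY_{S'}Y_{S''}$. There are fewer than $2\kappa$ functions $W$. They sum to 1 and satisfy $\|W\|_\infty\le21$.

In each case $YW/f_\Lambda$ is a polynomial. For a leaf this is \eqref{div}. Otherwise, each term of $YW$ is divisible by $f_{\Lambda\setminus S}$. Writing $W=(1-R_{S'})-(1-R_S)-R_{S''}$ shows divisibility by $f_{S'}$, and likewise by $f_{S''}$. These three polynomials are pairwise coprime. Moreover, $Y$ has at most $3\kappa$ zeros $\nu$. Each is near a center $a_\nu\in\{a,a'\}$, where $a$ and $a'$ are the centers of $S$ and of its parent (take $a'=a$ at the root).

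\emph{Step 4: moving the poles to the centers.} Let $M=\lceil\varepsilon^{-1}\log(6\kappa)\rceil\le C\kappa^4$. Put $E_0=0$ and
\[
E_j(w)=\prod_{\nu:\,Y(\nu)=0}\Big(1-\big(\phi_{a_\nu}(\nu)/\phi_{a_\nu}(w)\big)^{jM}\Big)\qquad(j\ge1),
\]
counting multiplicities. Then $\|E_j-1\|_\infty\le\exp(3\kappa(6\kappa)^{-j})-1\le2^{1-j}$. The factor indexed by $\nu$ is a polynomial vanishing at $\nu$, divided by $(w-a_\nu)^{jM}$. Consequently
\[
F=W(E_j-E_{j-1})/f(1/w)=w^\kappa\,(YW/f_\Lambda)\,(E_j-E_{j-1})/Y
\]
is a polynomial divided by $((w-a)(w-a'))^k$, where $k=3\kappa jM$. It is finite at $w=\infty$, so as a function of $z$ it has the required form. Summing over $j$ and $W$ proves the lemma.
\end{proof}

Lemma 2 loses powers of the degree. In case (P) we avoid the loss by applying it only to groups of boundedly many zeros. The next two lemmas produce these groups.

\begin{lemma}
Let $b(z)=\prod_{j=1}^n(1-\mu_jz)$ satisfy (P), where $|\mu_j|<1$ and $\mu_j=0$ is allowed. Put $\delta=1/(324n)$.

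(a) At most 81 zeros of $b$, counted with multiplicity, lie within $2/n$ of any point of the unit circle.

(b) If $r\le|\zeta|\le1+3/n$ and $\zeta$ is at distance at least $\delta$ from all zeros, then
\[
|b(z)/b(\zeta)|\le C(1+n|z-\zeta|)^4\qquad(|z|=1).
\]
\end{lemma}

\begin{proof}
Since $\sqrt b$ has positive real part, the Schwarz--Pick lemma gives $|b'(w)/b(w)|\le4/(1-|w|^2)$ in the disc. For $|w|=r$ we have $1-|w|^2\ge1/n$, and so
\begin{equation}\label{poisson}
\sum_{j=1}^n\frac{1-|\mu_jw|^2}{|1-\mu_jw|^2}=n-2\re\frac{wb'(w)}{b(w)}\le9n .
\end{equation}
A zero within $2/n$ of $w/r$ contributes at least $n/9$ to this sum. This proves (a).

For $|w|=|w'|=r$, integrating the bound on $b'/b$ along the hyperbolic geodesic gives
\[
\Big|\frac{b(w')}{b(w)}\Big|\le\Big(\frac{4|1-\bar ww'|^2}{(1-r^2)^2}\Big)^2\le16(1+n|w-w'|)^4 .
\]
Also $|b(z)|\le r^{-n/2}|b(rz)|\le2|b(rz)|$ by \eqref{radial}. Take $w'=rz$ and $w=\varrho\zeta$, where $\varrho=r/|\zeta|\in[1-4/n,1]$. It remains to show that $|b(w)|\le C|b(\zeta)|$.

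Since $|w-\zeta|\le4/n$ and $|1-\mu_j\zeta|\ge|\mu_j|\delta$, we have $|1-\mu_jw|\le C|1-\mu_j\zeta|$. Applying \eqref{radial} with $\nu=\mu_j\zeta$ gives
\[
\frac{|1-\mu_jw|^2}{|1-\mu_j\zeta|^2}\le1+\frac4n\,\frac{1-|\mu_jw|^2}{|1-\mu_j\zeta|^2}\le1+\frac Cn\,\frac{1-|\mu_jw|^2}{|1-\mu_jw|^2}.
\]
By \eqref{poisson}, the product over $j$ is at most $e^{9C}$.
\end{proof}

\begin{lemma}
For $b$ as in Lemma 3,
\[
\frac1b=\sum_{j\ge0}P_j+\sum_SU_S\frac{N_S}{b_S}.
\]
Here $P_j$ is a polynomial of degree at most $(j+6)n$ with $\|bP_j\|_\infty\le C(2/3)^j$. There are at most $n$ indices $S$. For each of them $U_S\in\mathcal U$, $N_S$ is a polynomial of degree at most $Cn$, and $b_S$ is a product of at most 81 of the factors $1-\mu_jz$. On the unit circle,
\begin{equation}\label{overlap}
\sum_S\big(|U_S|^2+|bN_S/b_S|^2\big)\le C .
\end{equation}
\end{lemma}

\begin{proof}
Join two zeros of $b$ if their distance is less than $4\delta$. Let $S$ range over the connected components that contain a zero of modulus at most $1+1/n$. A connected set of at most 82 zeros containing that zero lies within $324\delta=1/n$ of it. By Lemma 3(a), each $S$ therefore has at most 81 zeros and lies within $2/n$ of a point of the circle.

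Let $b_S$ be the corresponding factor of $b$. Choose an $n$-th root of unity $\omega_S$ within $6/n$ of all points of $S$, and let $U_S$ be its window. By \eqref{radial}, $|U_S(z)|^{-2}=1+rn^2|z-\omega_S|^2$ on the circle. By Lemma 3(a), each root of unity is chosen at most $C$ times. Hence $\sum_S|U_S|^2\le C$.

Fix $|z|=1$ and define
\[
G(z,\zeta)=\frac{\Phi(z/\zeta)}{b(\zeta)(\zeta-z)},\qquad\Phi(\xi)=\Big(\frac{1+\xi+\dots+\xi^{n-1}}n\Big)^5 .
\]
For $|\xi|\le1/r$ we have $|\Phi(\xi)|\le C(1+n|1-\xi|)^{-5}$. So if $\zeta$ is as in Lemma 3(b) and $|\zeta-z|\ge\delta$, then
\begin{equation}\label{kernel}
|b(z)G(z,\zeta)|\le Cn(1+n|z-\zeta|)^{-2}.
\end{equation}

Let $\Omega$ be the union of the disc $|\zeta|<1+1/(2n)$ and the open discs of radius $\delta$ about the zeros in all the sets $S$. It contains no other zeros, and \eqref{kernel} holds on $\partial\Omega$. By Lemma 3(a), the length of $\partial\Omega$ in any disc of radius $1/n$ is at most $C/n$. Thus the right side of \eqref{kernel} has integral at most $C$ over $\partial\Omega$. Since $\Phi(1)=1$, the residue theorem in $\zeta$ gives
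\[
\frac1{b(z)}=\frac1{2\pi\ii}\oint_{\partial\Omega}G\,d\zeta-\Res_0G-\sum_S\Res_SG,
\]
where $\Res_S$ is the sum of the residues at $S$. We treat the three terms in turn.

On $\partial\Omega$ we have $|z/\zeta|^n\le2/3$. So the first term is the sum over $j\ge0$ of
\[
P_j(z)=\frac1{2\pi\ii}\oint_{\partial\Omega}G(z,\zeta)\,(z/\zeta)^{jn}\big(1-(z/\zeta)^n\big)\,d\zeta .
\]
The last factor cancels $\zeta-z$, so $P_j$ is a polynomial of degree at most $(j+6)n$. By \eqref{kernel}, $|bP_j|\le C(2/3)^j$.

If $1/b=\sum_ic_iz^i$, the residue at 0 of $(z/\zeta)^j/(b(\zeta)(\zeta-z))$ is $-\sum_{i<j}c_iz^i$. Hence $\Res_0G$ is a polynomial of degree less than $5n$. Integrating \eqref{kernel} over $|\zeta|=r$ gives $|b\,\Res_0G|\le C$. We absorb this term into $P_0$.

By the formula for the residue at a multiple pole, $b_S\Res_SG$ is a polynomial in $z$ of degree at most $5n+81$. To bound $\Res_SG$, integrate over the boundary of a union of discs about $S$. Use radius $\delta$ if $\mathrm{dist}(z,S)\ge2\delta$, and radius $3\delta$ otherwise. The contour has length at most $C/n$, and \eqref{kernel} holds on it. In the second case it also encloses $z$, where the residue is $1/b(z)$. In both cases
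\[
|b(z)\Res_SG|\le C(1+n|z-\omega_S|)^{-2}\le C|U_S(z)|^2 .
\]
Since $1/U_S$ is a linear polynomial, $N_S=-b_S\Res_SG/U_S$ is a polynomial of degree at most $Cn$. It satisfies $|bN_S/b_S|\le C|U_S|$, which gives \eqref{overlap}. The decomposition extends from the circle to the disc by uniform convergence.
\end{proof}

\subsection{Regret Bound Analysis for qARMA-DF}

Lemmas 5--7 concern any run of Algorithm 1 with $|x_t|\le1$ under Assumption 3. They hold with or without the auxiliary signal and the extra bet.

\begin{lemma}
The prediction step has a solution, which can be found in $O(T^{24})$ arithmetic operations. All final weights satisfy $\log\mathcal W_i\le C\log T$.
\end{lemma}

\begin{proof}
Fix a test. Let $\mathcal A_\xi$ be the linear map $\theta\mapsto(\theta,y_1,\dots,y_t,v_1,\dots,v_t)$. Then \eqref{vaw} minimizes $\|\mathcal A_\xi\theta-h\|$, where $h$ equals $g_j/2$ in the position of $v_j$ for $j<t$ and is zero elsewhere. So $v_t(\theta_t)$ is a block of $\mathcal P_\xi h$, where $\mathcal P_\xi$ is the orthogonal projection onto the range of $\mathcal A_\xi$.

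The candidate $\xi$ enters only through the terms $V(0)\xi$ and $U(0)V(0)\xi$. Therefore $\|\mathcal A_\xi-\mathcal A_{\xi'}\|\le\sqrt2|\xi-\xi'|$ in operator norm. Since $\|\mathcal A_\xi\theta\|\ge\|\theta\|$, the same bound holds for $(I-\mathcal P_{\xi'})\mathcal P_\xi$ and for $\mathcal P_{\xi'}(I-\mathcal P_\xi)$. Their difference is $\mathcal P_\xi-\mathcal P_{\xi'}$. As $\|h\|\le\sqrt T/2$, every bet is $2\sqrt T$-Lipschitz. The extra bet is too, and hence so is $\mathbf v_t$.

By Brouwer's theorem, the map sending $\xi$ to the projection of $\xi-\mathbf v_t(\xi)$ onto $\B$ has a fixed point. At that point $\mathbf v_t(\xi)+\sigma\xi=0$, with $\sigma\in[0,\frac12]$ and $\sigma(1-|\xi|)=0$. It thus suffices to search nets of mesh $T^{-3/2}/3$ in the ball and in the sphere. There are $O(T^6)$ points and $O(T^{15})$ tests, and each bet costs $O(T^3)$ operations.

The correction ensures $\sigma\ip{g_t}{\tilde x_t}\ge0$, so $\ip{g_t}{\mathbf v_t(\tilde x_t)}\le1/T$. The weights stay positive, and their sum grows by a factor of at most $(1+1/T)^T\le e$.
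\end{proof}

A single test can cost $d\log T$, and Lemma 4 uses up to $n$ tests at once. Charging them separately would give $qd\log T$. The next lemma charges them through one determinant, which the algorithm never has to compute.

\begin{lemma}
Consider a finite family of tests, repetitions allowed, with a common scale $\Gamma$. Suppose that $\sum_i|U_i|^2\le A$ on the circle, where $A\ge1$. Let $\Delta=\max_iD_i+\sum_i(1+2k_i)$. Then for all parameters $\theta^i$,
\[
\sum_i\ip g{v^i(\theta^i)}\le C\sqrt{A\Delta\log\Gamma}\,\Big(\sum_i\big(\|\theta^i\|^2+\|y^i(\theta^i)\|^2\big)\Big)^{1/2}.
\]
\end{lemma}

\begin{proof}
For one test, define
\[
\Psi_t=\max_\theta\Big\{\sum_{j\le t}\ip{g_j}{v_j(\theta)}-\mathcal E_t(\theta)\Big\},\qquad
\chi_t=\max_\theta\big\{\ip{g_t}{v_t(\theta)}-\mathcal E_t(\theta)\big\},
\]
and let $\hat v_t=v_t(\theta_t)$. The objective in \eqref{vaw} equals its maximum minus $\mathcal E_t(\theta-\theta_t)$. That maximum is at most $\Psi_{t-1}-|\hat v_t|^2$. Hence
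\[
\Psi_t\le\Psi_{t-1}+\ip{g_t}{\hat v_t}-|\hat v_t|^2+\chi_t .
\]
We have $\ip{g_t}v-|v|^2=|g_t|^2/4-|v-g_t/2|^2$, and this does not decrease when $v$ is projected onto $\frac12\B$. Also $a-a^2\le\log(1+a)$ for $a\ge-\frac12$. So $\ip{g_t}{\hat v_t}-|\hat v_t|^2\le\log(1+\ip{g_t}{\bar v_t(\tilde x_t)})$. As $\Psi_0=0$, Lemma 5 gives
\begin{equation}\label{single}
\Psi_T\le C\log T+\sum_t\chi_t .
\end{equation}

Now regard $\theta=(\theta^i)_i$ as one real vector, in orthonormal coordinates, and put $v(\theta)=\sum_iU_iy^i(\theta^i)$. Define $a_t$ by $\sqrt A\,a_t^\top\theta=\ip{g_t}{v_t(\theta)}$, and let $M_t=I+\sum_{j\le t}a_ja_j^\top$. By \eqref{frame} and $|g_j|\le1$,
\[
\sum_i\mathcal E_t^i(\theta^i)\ge\|\theta\|^2+A^{-1}\|v(\theta)\|_t^2\ge\theta^\top M_t\theta .
\]
The maximizations defining the $\chi_t^i$ involve separate variables, so
\[
\sum_i\chi_t^i\le\max_\theta\big\{\sqrt A\,a_t^\top\theta-\theta^\top M_t\theta\big\}=\tfrac A4\,a_t^\top M_t^{-1}a_t .
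\]

The signal $v(\theta)$ depends on $\theta$ only through $\sum_iU_iV_i$ and $\sum_iU_iZ_i$. Each of their 11 complex entries is a polynomial of degree at most $\Delta$ divided by the fixed polynomial $\prod_i(Q_i/U_i)$. Thus $M_T-I$ has rank at most $22(\Delta+1)$. Since $\|y^i(\theta^i)\|\le CT\Gamma\|\theta^i\|$, its eigenvalues are at most $CT^2\Gamma^2$. The family has at most $\Delta$ members, and $\Gamma\ge T$. So \eqref{logdet} and \eqref{single} give $\sum_i\Psi_T^i\le CA\Delta\log\Gamma$.

It follows that for every $\tau>0$,
\[
\tau\ip g{v(\theta)}-\tau^2\sum_i\mathcal E_T^i(\theta^i)\le CA\Delta\log\Gamma .
\]
Optimizing over $\tau$ and using $\|v^i\|\le\|y^i\|$ proves the lemma.
\end{proof}

\begin{lemma}
Let $b$ satisfy Assumption 2, with $K$ and $\Gamma$ as in \eqref{K}. Let $u=\tau\tilde x+b^{-1}Ns$, where $\tau\in\{0,1\}$ and $N$ is a matrix polynomial with $\deg N\le3d$ and $\|b^{-1}N\|\le C\Gamma$. Then
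\[
\ip gu\le C\sqrt K\,(1+\|u\|).
\]
\end{lemma}

\begin{proof}
Write $b=\prod_{j=1}^n(1-\mu_jz)$ with $|\mu_j|\le1$, and let $\tilde b(z)=b((1-T^{-3})z)$. This polynomial satisfies the same case of Assumption 2. Each factor of $b/\tilde b$ differs from 1 by at most $T^{-2}$ in $\|\cdot\|_1$. As $n\le2T$, we get $\|b/\tilde b-1\|_1\le C/T$.

Replacing $b$ by $\tilde b$ changes $u$ by $(b/\tilde b-1)(u-\tau\tilde x)$, whose norm is at most $C(\|u\|+\sqrt T)/T$. It therefore changes $\ip gu$ by at most $C(1+\|u\|)$. It increases $1+\|u\|$ and $\|b^{-1}N\|$ by at most constant factors. So we may assume that $|\mu_j|\le1-T^{-3}$.

Consider pairs $(U_i,F_i)$, where $U_i\in\mathcal U$ and $F_i$ is a polynomial $N_i$ divided by a denominator \eqref{Q} with exponent $k_i$. Suppose that $\sum_i|U_i|^2\le C$ and $\sum_i|bF_i|^2\le\rho^2$ on the circle. The pair $\theta^i=(\tau F_ib,F_iN/\Gamma)$ is a parameter of the corresponding test with $D_i=\max\{k_i,\deg N_i\}+3d$, and $y^i(\theta^i)=F_ibu$. Apply \eqref{frame} to $u$, to the unit impulse and to $b^{-1}N/\Gamma$. This gives $\sum_i(\|\theta^i\|^2+\|y^i\|^2)\le C\rho^2(1+\|u\|^2)$. By Lemma 6,
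\begin{equation}\label{family}
\Big\langle g,\sum_iU_iF_ibu\Big\rangle\le C\rho\sqrt{\Delta\log\Gamma}\,(1+\|u\|).
\end{equation}
It remains to write $1/b$ as a sum of such families and to add the bounds \eqref{family}.

In case (I), apply Lemma 2 to $b$ and take each $(1,F_{ij})$ as a family. It has $\rho\le C2^{-j}$ and $\Delta\le Cj(p+q^5)$. The sum of $\rho\sqrt\Delta$ over all families is at most $Cq\sqrt{p+q^5}$, and $\log\Gamma\le5q\log(cT)$.

In case (P), use Lemma 4. Each $(1,P_j)$ is a family with $\rho\le C(2/3)^j$ and $\Delta\le C(j+1)d$. Next, Lemma 2 gives $1/b_S=\sum_{i\le162}\sum_{j\ge1}F_{ij}^S$ with exponents at most $Cj$. For fixed $(i,j)$, take the pairs $(U_S,N_SF_{ij}^S)$ for all $S$ as one family. By \eqref{overlap} it has $\rho\le C2^{-j}$, and it has $\Delta\le Cjd$. The sum of $\rho\sqrt\Delta$ over all families is at most $C\sqrt d$, and $\log\Gamma=5\log(cT)$.
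\end{proof}

Strong convexity absorbs the factor $\|u\|$ in Lemma 7, which yields our first theorem.

\begin{theorem}
Let the data and losses satisfy Assumptions 1, 3 and 4. For every qARMA predictor $m$ with values in $\B$ whose coefficients satisfy Assumptions 1 and 2, Algorithm 1 guarantees
\[
\sum_{t=1}^Tl_t(x_t,\tilde x_t)-\sum_{t=1}^Tl_t(x_t,m_t)\le C\,\frac{L^2}H\,K .
\]
In particular, $K=(p+q)\log(cT)$ whenever $\sum_i|\beta_i|\le1$. For the squared loss with $L=4$, the bound is $CK$ and $m$ need not take values in $\B$.
\end{theorem}

\begin{proof}
Let $u=\tilde x-m$. By strong convexity, \eqref{corr} and Lemmas 1 and 7, the regret is at most
\[
L\ip gu-\tfrac H2\|u\|^2\le CL\sqrt K(1+\|u\|)-\tfrac H2\|u\|^2\le CL\sqrt K+CL^2K/H .
\]
Comparing the gradients at two opposite points of the sphere shows that $H\le L$. This gives the bound.

For the squared loss the correction is never applied, because $\ip{\xi-x_t}\xi\ge0$ when $|\xi|=1$. The argument then holds for every predictor with $\|m\|\le3\sqrt T$. Any other predictor has total loss above $4T$, while the algorithm loses at most $4T$.
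\end{proof}

\subsection{Regret Bound Analysis for qARMA-DNS}

In this subsection $\tilde x$, $g$ and $s$ refer to the second copy of Algorithm 1.

\begin{lemma}
If $\gamma\in\mathcal K_t$ for all $t>d$ and $\|\gamma\|^2\le4c^2(d+1)$, then
\[
\sum_{t>d}\log\big(1+\eta\ip{g_t}{\tilde x_t-X_t\gamma}\big)\le Cd\log(cT).
\]
\end{lemma}

\begin{proof}
Let $\sigma_t=\nabla_t^\top(\gamma^t-\gamma)$. The function $e^{-\psi_t}$ is affine, with values in $[\frac12,\frac32]$ on $\mathcal K_t$. Hence $-1<\sigma_t\le2$ and
\[
\psi_t(\gamma^t)-\psi_t(\gamma)=\log(1+\sigma_t)\le\sigma_t-\sigma_t^2/8 .
\]
The descent step gives
\[
\|\hat\gamma^{t+1}-\gamma\|_{M_t}^2=\|\gamma^t-\gamma\|_{M_{t-1}}^2+\sigma_t^2-8\sigma_t+16\nabla_t^\top M_t^{-1}\nabla_t,
\]
and the next projection does not increase this distance. Summing, and using \eqref{logdet} with $\|\nabla_t\|\le C\sqrt d$, we obtain
\[
\sum_{t>d}\big(\psi_t(\gamma^t)-\psi_t(\gamma)\big)\le\|\gamma\|^2/(8c^2)+2\log\det(c^2M_T)\le Cd\log(cT).
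\]
Finally, $-\sum_{t>d}\psi_t(\gamma^t)=\log\mathcal W_0\le C\log T$ by Lemma 5.
\end{proof}

As in \cite{pu}, the benchmark for Algorithm 2 has access to the true noise:
\[
f_t(\alpha',\beta')=l_t(x_t,m_t'),\qquad m_t'=\sum_{i=1}^p\alpha_i'x_{t-i}+\sum_{i=1}^q\beta_i'\epsilon_{t-i}.
\]
Let $(\alpha,\beta)$ be the generating coefficients. Call $(\alpha',\beta')$ \emph{admissible} if $|\alpha_i'|\le c$, if $\min\{\|\beta'\|_1,\|\beta'-\beta\|_1\}\le1$, and if $m_t'\in\B$ for all $t\le T$. The generating pair is admissible, since $x_t-\epsilon_t=\E[x_t\mid\mathcal F_{t-1}]\in\B$.

\begin{theorem}
Under Assumptions 1--3, 5 and 6, Algorithm 2 satisfies
\[
\E\Big[\sum_{t=1}^Tl_t(x_t,\tilde x_t)-\min_{(\alpha',\beta')\ \mathrm{admissible}}\ \sum_{t=1}^Tf_t(\alpha',\beta')\Big]\le C\Big(L+\frac1\lambda\Big)K .
\]
In particular, the bound is $C(L+1/\lambda)(p+q)\log(cT)$ for every model with $\sum_i|\beta_i|\le1$.
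\end{theorem}

\begin{proof}
Let $m=x-\epsilon$ and $u=\hat m-m$. Then $|u_t|\le2$ and $\epsilon=e+u$. Theorem 1, applied to the first copy, gives
\[
\|u\|^2-2\ip\epsilon u=\|x-\hat m\|^2-\|x-m\|^2\le CK .
\]
Since $u_t$ is $\mathcal F_{t-1}$-measurable, it follows that
\begin{equation}\label{noise}
\E\|u\|^2\le CK .
\end{equation}

Fix a realization and an admissible pair. For $t>d$ we write $m_t'=X_t\gamma+u_t'$ with $u'=Ju$, as follows. If $\|\beta'\|_1\le1$, take $\gamma=(0,\alpha',\beta')$ and $J=\beta'$. Otherwise take $\gamma=(1,\alpha'-\alpha,\beta'-\beta)$ and $J=\beta'-\beta-I$. In both cases $\|J\|_1\le2$. Hence $\|u'\|\le2\|u\|$, $|u_t'|\le4$ and $|X_t\gamma|\le5$, so Lemma 8 applies to $\gamma$.

Write $m=b^{-1}Ns$ as in Lemma 1, and $\hat m=N_0s$ with $N_0$ a constant selection matrix. Then $-u'=b^{-1}J(N-bN_0)s$. Lemma 7 with $\tau=0$ gives
\begin{equation}\label{cross}
-\sum_{t>d}\ip{g_t}{u_t'}\le4d+C\sqrt K(1+\|u\|).
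\end{equation}

Put $a_t=\eta\ip{g_t}{\tilde x_t-X_t\gamma}$ and $\rho_t=\eta\ip{g_t}{u_t'}$. Then $|a_t|\le\frac12$ and $8|a_t-\rho_t|\le16\eta<1$. The loss is exp-concave with constant $8\eta/L\le\lambda$. We use the tangent inequality for $\exp(-8\eta l_t/L)$, then \eqref{corr}, and then $\log(1+a)\le a-a^2/4$ for $|a|<1$. For $t>d$ this gives
\begin{align*}
l_t(x_t,\tilde x_t)-l_t(x_t,m_t')&\le\frac L{8\eta}\log\big(1+8(a_t-\rho_t)\big)
\le\frac L\eta\big(a_t-\rho_t-2(a_t-\rho_t)^2\big)\\
&\le\frac L\eta\big(a_t-a_t^2-\rho_t+2\rho_t^2\big)
\le\frac L\eta\log(1+a_t)-L\ip{g_t}{u_t'}+L|u_t'|^2 .
\end{align*}
The first $d$ rounds contribute at most $2Ld$, and $L/\eta\le22L+8/\lambda$. By Lemma 8 and \eqref{cross}, the total regret is at most
\[
C(L+1/\lambda)K+CL\|u\|^2 .
\]
This bound does not depend on the admissible pair. Taking expectations and using \eqref{noise} completes the proof.
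\end{proof}

\section{Lower Bound Examples}

We now show that the rate in case (P) cannot be improved, and that case (I) is strictly harder. Both examples use the squared loss and real data with independent noise, so they lie within the scope of both theorems. The first is a bounded analogue of Rissanen's bound for Gaussian ARMA processes \cite{rissanen}. The second reflects the slow convergence of finite predictors when the spectrum has a zero \cite{grenander}.

We use the van Trees argument \cite{gill}. Let $\varphi(a)=2\cos^2(\pi a)$ on $[-\frac12,\frac12]$, and zero elsewhere. This is a $C^1$ density with Fisher information $4\pi^2$; let $\sigma^2$ be its variance. In each example a real parameter vector $\theta$ is drawn at random, and $m_t=x_t-\epsilon_t$ is a polynomial in $(\theta,x_1,\dots,x_{t-1})$. The expected regret of any learner against $m$ is $\sum_t\E|\tilde x_t-m_t|^2$.

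Let $\Sigma$ be the gradient in $\theta$ of the logarithm of the joint density of $(\theta,x_1,\dots,x_{t-1})$. This density is $C^1$ with compact support. For any bounded vector $h$ depending only on $x_1,\dots,x_{t-1}$, integration by parts in $\theta$ gives $\E[(\re\tilde x_t-m_t)\,h^\top\Sigma]=\E[h^\top\nabla_\theta m_t]$. Hence
\begin{equation}\label{vt}
\E|\tilde x_t-m_t|^2\ge\frac{(\E[h^\top\nabla_\theta m_t])^2}{\E[(h^\top\Sigma)^2]} .
\end{equation}
Randomized learners are covered by conditioning on their random choices.

\medskip
\emph{Example 1} (case (P)): \emph{Let $T\ge9d^6$. Every learner has expected regret at least $C^{-1}(p+q)\log T$ on some model with $|x_t|\le1$ and $\sum_i|\alpha_i|+\sum_i|\beta_i|\le\frac12$.}

\begin{proof}
Let $\kappa=\max\{p,q\}$. Draw $\kappa\theta_1,\dots,\kappa\theta_\kappa$ and $\epsilon_1,\epsilon_2,\dots$ independently from $\varphi$, and set all earlier values to zero. Take $(\alpha,\beta)=(\theta,0)$ if $\kappa=p$, and $(0,\theta)$ otherwise. Then $x=F\epsilon$ and $\partial m_t/\partial\theta_i=(\hat F\epsilon)_{t-i}$. Here $F=\hat F=1/(1-\alpha)$ in the first case, and $F=1/\hat F=1+\beta$ in the second.

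Both filters have $\|\cdot\|_1\le2$, so $|x_t|\le1$ and $|\nabla_\theta m_t|\le\sqrt\kappa$. Their coefficients satisfy $\sum_{j=0}^kF_j\hat F_j\ge\frac12$ for every $k$. Fix $t\ge3\kappa^3$ and take $h=(x_{t-1},\dots,x_{t-\kappa})$. Then $\E[h^\top\nabla_\theta m_t]\ge\kappa\sigma^2/2$.

The score $\Sigma$ is the prior score plus the martingale differences $-(\varphi'/\varphi)(\epsilon_j)\nabla_\theta m_j$ for $j<t$. Let $k=\kappa(\kappa+1)$. Split $\Sigma=\Sigma'+\Sigma''$, where $\Sigma''$ contains the terms with $j\ge t-k$. Then
\[
\E|\Sigma'|^2\le C(\kappa^3+\kappa t)\le C\kappa t,\qquad\E(h^\top\Sigma'')^2\le C\kappa^2k\le C\kappa t .
\]
Split also $h=h'+h''$, where $h''$ is the contribution of the $\epsilon_j$ with $j\ge t-k$. The coefficients of $F$ beyond lag $\kappa^2$ have total modulus at most $2^{-\kappa}$, so $|h'|\le1$. Given $\theta$ and the noise before time $t-k$, the vector $\Sigma'$ is fixed, while $h''$ is centered with covariance at most $4\sigma^2I\preceq I$. Thus $\E(h^\top\Sigma')^2\le C\kappa t$.

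Now \eqref{vt} gives $\E|\tilde x_t-m_t|^2\ge\kappa/(Ct)$. Summing over $3\kappa^3\le t\le T$ proves the claim on average over $\theta$, and hence for some $\theta$.
\end{proof}

\emph{Example 2} (case (I)): \emph{Let $p\ge q-1$ and $c=2^q$. There is a model satisfying (I) and Assumptions 1 and 6 on which every learner has expected regret at least $(q^2/400)\log T$, for all $T$ sufficiently large in terms of $q$.}

\begin{proof}
Take $1+\beta=(1-z)^q$ and $1-\alpha=\prod_{j=1}^{q-1}(1-\rho_jz)$, where $\rho_j=1-4^{-j}$. Let $F_j=(1-z)\prod_{i<j}\frac{1-z}{1-\rho_iz}$. Each quotient has $\|\cdot\|_1\le2$, and
\[
F_{j+1}-F_j=-4^{-j}z\prod_{i\le j}\frac{1-z}{1-\rho_iz}.
\]
Hence the transfer function $F_q$ satisfies $\|F_q\|_1\le2+\sum_j2^{-j}\le3$.

For $t\ge1$, draw $3\epsilon_t$ independently from $\varphi$. Set $x_t=0$ for $t\le0$. Let $\theta=(\epsilon_0,\dots,\epsilon_{1-q})$ have independent coordinates drawn from $\varphi$ and multiplied by a small constant depending on $q$. Then $(1-\alpha)x=(1-z)^q\epsilon+P_\theta$. Since $\beta_q\ne0$, the map $\theta\mapsto P_\theta$ is a linear bijection onto the real polynomials of degree less than $q$. If the constant is small enough, then $|x_t|\le1$ for all $t$.

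For fixed data, $m_t$ depends on $\theta$ through the additive term $(P_\theta/(1-z)^q)_t$. This term ranges over all polynomials in $t$ of degree less than $q$. Let $\Lambda=\sum_{k<q}(2k+1)\Lambda_k$, where $\Lambda_k$ is the Legendre polynomial on $[0,1]$ with $\Lambda_k(1)=1$. Then $\Lambda(1)=\int_0^1\Lambda^2=q^2$. Choose the deterministic vector $h$ with $h^\top\nabla_\theta m_j=\Lambda(j/t)$ for all $j\ge1$. It stays bounded as $t\to\infty$, so
\[
\E(h^\top\Sigma)^2=O_q(1)+36\pi^2\sum_{j<t}\Lambda(j/t)^2=(36\pi^2+o(1))\,q^2t .
\]
By \eqref{vt}, $\E|\tilde x_t-m_t|^2\ge q^2/((36\pi^2+o(1))t)$, uniformly over learners. Since $36\pi^2<400$, summing over $t$ proves the claim.
\end{proof}

\section{Conclusion}

For bounded signals and fixed loss constants, the minimax regret of qARMA prediction on the region $\sum_i|\beta_i|\le1$ is of order $(p+q)\log T$, and it is attained in polynomial time. A single logarithm also suffices for arbitrary moving average zeros on or outside the unit circle. Two questions remain open. On the larger class, with $p=q$, our bounds place the coefficient of $\log T$ only between $q^2$ and $q^8$. The running time, though polynomial, is also far from practical.

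\end{document}
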